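# Approximate Counting for Conjunctive Queries with Degree 2 and Unbounded Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Under standard complexity assumptions, counting the answers of conjunctive queries over a recursively enumerable class of degree 2 hypergraphs is tractable exactly when the class has bounded generalised hypertree width (Lanzinger, PODS 2022). We show that this characterisation cannot be extended to approximate counting for classes of queries. We construct a class of full conjunctive queries over one ternary relation in which every variable occurs at most twice. The class has unbounded generalised hypertree width, and its hypergraphs dilute to the duals of all connected graphs. Nevertheless, its answers can be counted over arbitrary databases by a deterministic fully polynomial-time approximation scheme. The main tool is a filter, built from self-joins, that keeps a query highly connected while forcing its transfer matrix to have small effective rank. The same construction yields graphs of maximum degree 3 and unbounded treewidth whose homomorphisms into arbitrary graphs can be counted by such a scheme.

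## 1 Introduction

Counting the answers of a conjunctive query (CQ) is one of the basic problems of database theory. For full CQs, which have no existential quantification, this problem #CQ is the same as counting homomorphisms between relational structures. In many applications, such as estimating the size of a join, an approximate count is enough.

For recursively enumerable classes, and under the usual assumptions of parameterised complexity, the exact problems are well understood in two settings. For bounded arity, Grohe [9] showed that the existence of an answer can be decided in polynomial time precisely when the cores of the queries have bounded treewidth. Dalmau and Jonsson [6] showed that exact counting is tractable precisely when the queries themselves have bounded treewidth.

Lanzinger [11] obtained corresponding results for degree 2 and any arity, with generalised hypertree width (ghw) in place of treewidth. His decision result covers classes of queries, and his counting result covers classes of hypergraphs. Both rest on a structural theorem: a degree 2 hypergraph of large ghw *dilutes* to a large *jigsaw*, the dual of a grid.

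Approximate counting lies between deciding and exact counting. If a class contains all queries over its hypergraphs, then nothing new happens in degree 2, since an approximate count reveals whether there is an answer. For general classes of queries this argument fails, because self-joins can make the core trivial.

Bulatov and Živný [4] proved that unbounded treewidth rules out approximation for bounded arity classes whose primal graphs include all *fan-grids*. These are grids with many pendant vertices attached at selected points, so the result does not apply to any class of bounded degree. Lanzinger [11, Section 6] asks whether such lower bounds can be transferred to degree 2. This leads to two questions.

1. *Does unbounded ghw make approximate counting hard for every class of degree 2 queries?*
2. *If not, is approximability determined by some other property of the hypergraphs and the cores, such as excluding a larger dilution?*

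**Contributions.** We answer both questions negatively, the second under the assumption FPT ≠ W[1]. Our main result is unconditional.

> *There is a class of full CQs with degree 2, arity 3 and unbounded generalised hypertree width for which #CQ has a deterministic fully polynomial-time approximation scheme.*

Neither number can be lowered: hypergraphs of degree 1 are acyclic, and graphs of degree 2 have treewidth at most 2. In more detail, we show the following.

1. We construct queries by alternating two operations, *filtering* and *mixing*, which both preserve degree 2. A query $q$ in the class has ghw at least $2^{\Omega(\sqrt{\log |q|})}$. The dual of every connected graph occurs as a dilution of one of the hypergraphs (Theorem 3.5).
2. Mixing doubles the number of disjoint paths through a query, and may square the rank of its transfer matrix. We prove that filtering keeps the paths and, on every database, undoes the squaring of the effective rank up to a small factor (Theorem 4.4). This gives the approximation scheme (Theorem 4.7).
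3. We give two degree 2 classes with the same hypergraphs and the same cores, one approximable and the other W[1]-hard to approximate (Theorem 5.1). We also obtain an approximable class of graphs with maximum degree 3 and unbounded treewidth (Theorem 5.2).

**Related Work.** The closest earlier work is [4] and [11]. We know of no earlier class with bounded degree, bounded arity and unbounded treewidth that admits an approximation scheme over all databases, even a randomised one. The schemes of Arenas et al. [2] and Focke et al. [7] allow projections but require bounded width. Lanzinger [12] recently extended the characterisations for deciding and exact counting to bounded incidence degeneracy. Our example lies in that setting too.

A CQ in which every variable occurs at most twice is a tensor network. Exact contraction of such networks is efficient under bounded treewidth and degree [13]. The approximation algorithms of [10, 14] allow large treewidth but restrict the tensors, which for us would mean restricting the database.

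Our algorithm repeatedly merges two blocks and keeps only a dominant eigenspace. This idea comes from renormalisation algorithms in physics [15], which Arad et al. [1] made rigorous for one-dimensional systems under spectral assumptions. The new ingredient here is that the query itself enforces the spectral property that the algorithm needs. Our mixing operation is a three-stage switching network in the style of Clos and Beneš [3, 5].

**Structure.** Section 2 fixes notation. Section 3 defines the queries and bounds their width. Section 4 gives the approximation scheme, and Section 5 derives the further consequences. Section 6 lists open problems. One standard numerical lemma is proved in the appendix.

## 2 Preliminaries

**Hypergraphs & Width.** The *degree* of a hypergraph $H$ is the largest number of edges that contain one vertex. The *dual* $H^d$ has the edges of $H$ as its vertices and, for every vertex $x$ of $H$, the edge $\{e : x\in e\}$. A *path* is an alternating sequence of distinct vertices and edges, starting and ending with a vertex, in which each edge contains its two neighbours. Paths are *disjoint* if they share no vertex and no edge.

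The width $\mathrm{ghw}(H)$ is the least $r$ such that $H$ has a tree decomposition in which every bag is covered by $r$ edges. A *dilution* of $H$ is obtained by deleting vertices, deleting edges contained in other edges, and replacing all edges at a vertex $x$ by their union minus $x$. We need only one fact about dilutions.

**Proposition 2.1** ([11, Lemma 4.4]). *If $H$ has degree 2 and the connected graph $F$ is a minor of $H^d$, then $F^d$ is a dilution of $H$.*

**Conjunctive Queries.** All CQs are full. We write $|q|$ for the number of atoms of $q$, and $q(D)$ for its set of solutions over a database $D$. The hypergraph of $q$ has the variable sets of the atoms as edges, and the degree and widths of $q$ are those of its hypergraph. The *core* of $q$ is a smallest homomorphically equivalent query.

The problem $\#\mathrm{CQ}(\mathcal Q)$ asks for $|q(D)|$, given $q\in\mathcal Q$ and $D$. A *fully polynomial-time approximation scheme* (FPTAS) is a deterministic algorithm that also receives $\varepsilon\in(0,1)$ and returns a number within $\varepsilon|q(D)|$ of $|q(D)|$. It must run in time polynomial in $1/\varepsilon$ and the size of the whole input, including $q$. Parameterised statements take the query as parameter.

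**Proposition 2.2** ([9], [6]). *Let $\mathcal Q$ be a recursively enumerable class of CQs of bounded arity.*

1. *If the cores of $\mathcal Q$ have unbounded treewidth, then deciding $q(D)\neq\emptyset$ for $q\in\mathcal Q$ is W[1]-hard.*
2. *If $\mathcal Q$ has unbounded treewidth, then $\#\mathrm{CQ}(\mathcal Q)$ is not fixed-parameter tractable unless FPT = #W[1].*

**Matrices.** We write $\|\cdot\|$ for the Euclidean norm of vectors and the operator norm of matrices, and $\|\cdot\|_F$ for the Frobenius norm. *Nonnegative* means entrywise nonnegative, and *psd* means symmetric and positive semidefinite. A nonnegative psd matrix has a nonnegative eigenvector for its largest eigenvalue. We write $\tilde M\approx_\delta M$ if $\|\tilde M-M\|\le\delta\|M\|$.

The *effective rank* of a psd matrix $M\ne0$ is
$$\mathrm{er}(M)=\operatorname{tr}M/\|M\|.$$
For $\theta\ge1$, at most $\theta\cdot\mathrm{er}(M)$ eigenvalues of $M$ are at least $\|M\|/\theta$.

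Let $Z=\mathbb R^d$ and let $M$ be a matrix on $Z\otimes Z$. Its *partial trace* is the matrix on $Z$ given by
$$(\operatorname{tr}_1M)(y,y')=\sum_x M\big((x,y),(x,y')\big).$$
This operation preserves nonnegative matrices and psd matrices. It satisfies $\|\operatorname{tr}_1M\|\le d\|M\|$ and
$$\operatorname{tr}\big((\operatorname{tr}_1M)M'\big)=\operatorname{tr}\big(M(I\otimes M')\big).\tag{1}$$

## 3 Filtering and Mixing

We describe our queries by matrix expressions. A *gadget* is a CQ with two disjoint lists of distinct variables, its *inputs* and *outputs*. These variables are called *ports*, and each port has exactly one occurrence in the query.

Fix a database with $N$ constants. The *matrix* of a gadget has a row for each assignment to the inputs and a column for each assignment to the outputs. Its entry is the number of solutions that extend both assignments. We use the same letter for a gadget and its matrix.

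The following matrix operations can be carried out on gadgets, always using disjoint copies of the operands.

- $M^\top$ exchanges inputs and outputs, and $M\otimes M'$ is the disjoint union. Permuting tensor factors reorders the ports.
- $MM'$ identifies the outputs of $M$ with the inputs of $M'$. The products $M(I\otimes M')$ and $(I\otimes M')M$ attach $M'$ only to the second half of the respective list of $M$.
- $\operatorname{tr}_1M$ identifies the first half of the inputs with the first half of the outputs.
- $Mu$, for the all-ones vector $u$, turns the outputs into ordinary variables.

A variable created by an identification is no longer a port. Hence no operation creates a variable with more than two occurrences.

**Definition 3.1.** Fix an integer $m\ge1$. For a matrix $B$ on $Z\otimes Z$ and a vector $u\in Z$, let
$$\rho=\operatorname{tr}_1B,\qquad v=\rho^mu,\qquad \Gamma=\operatorname{tr}_1\!\big(B(I\otimes vv^\top)B\big),$$
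$$\operatorname{filter}(B,u)=(I\otimes\Gamma^m)\,B\,(I\otimes\Gamma^m).$$
For a matrix $C$ on $Z\otimes Z$, let
$$\operatorname{mix}(C)=(C\otimes C)\,S\,(C\otimes C)\,S\,(C\otimes C),$$
where $S$ exchanges the second and fourth factors of $Z^{\otimes4}$. We regard $\operatorname{mix}(C)$ as a matrix on $Z'\otimes Z'$ with $Z'=Z\otimes Z$.

Both operations map psd matrices to psd matrices.

**Example 3.2.** Let $Z=\mathbb R^d$ and let $u$ be the all-ones vector. If $B=I\otimes I$, the two factors carry independent information. Then $\Gamma$ is a multiple of $uu^\top$, and filtering lowers the rank from $d^2$ to $d$.

If instead $B$ is the projection onto the span of the vectors $e_c\otimes e_c$, the second factor only repeats the first. Then $\Gamma=I$, and filtering leaves this matrix of rank $d$ unchanged. Theorem 4.4 will show that the effective rank after filtering is always at most roughly the dimension used in the first factor.

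**Definition 3.3.** Let $G$ be a gadget with two inputs and two outputs, and let $t\ge1$. Set
$$k=8\cdot4^t,\qquad m=40(t+1)k.$$
Let $Z_j=(\mathbb R^N)^{\otimes2^j}$, with all-ones vector $u_j$. For $0\le j<t$, define
$$B_0=GG^\top,\qquad P_j=\operatorname{filter}(B_j,u_j),\qquad B_{j+1}=\operatorname{mix}(P_j^m).$$
The query $q_t^G$ is the CQ underlying the gadget $B_t$.

These gadgets do not depend on the database. The gadget $\Gamma$ contains $2m+2$ copies of $B$, so the filter contains $(2m+1)^2$ copies. Therefore, for fixed $G$,
$$|q_t^G|=2|G|\,\big(6m(2m+1)^2\big)^t=2^{\Theta(t^2)}.\tag{2}$$

A *switch of width $w$* is a connected gadget with $w$ inputs and $w$ outputs in which every bijection from inputs to outputs is realised by $w$ disjoint paths.

**Lemma 3.4.** *If $G$ is a switch of width 2, then $B_j$ and $P_j$ are switches of width $2^{j+1}$. Moreover, every tree decomposition of $q_t^G$ has a bag with at least $2^{t+1}/3$ variables.*

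*Proof.* Transposes and products of switches are switches, so $B_0$ is one. Connectedness of the later gadgets is immediate from the construction, and we check the paths.

Let $B$ be a switch of even width $w$. The inputs of $\Gamma$ are the second half of the inputs of one copy of $B$. Its outputs are the second half of the outputs of another copy. In the first copy, route these inputs to the first half of the outputs, which is shared with the second copy. In the second copy, route them onwards as required. These paths avoid all other ports of the two copies, since each such port is an end of one of the unused paths. Thus $\Gamma$ and $\Gamma^m$ are switches of width $w/2$. The filter is then a switch of width $w$: fix any routing in the two copies of $\Gamma^m$, and let the central copy of $B$ complete the bijection.

Now let $C$ be a switch of even width $w$. The gadget $\operatorname{mix}(C)$ has two left, two middle and two right copies of $C$. Each left or right copy shares $w/2$ variables with each middle copy. Given a bijection, say that a pair has type $(i,i')$ if it joins left copy $i$ to right copy $i'$. For some $a$, the types $(1,1)$ and $(2,2)$ have $a$ pairs each, and the other two types have $w-a$ pairs each.

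Send $\lceil a/2\rceil$ pairs of each of the first two types, and $w/2-\lceil a/2\rceil$ pairs of each of the other two, through the first middle copy. Send the rest through the second. Each outer copy now exchanges exactly $w/2$ paths with each middle copy. The six switches realise this routing, which completes the induction.

For the last statement, let $w=2^{t+1}$. By the standard balanced separator property, every tree decomposition has a bag $X$ whose removal leaves at most $w/2$ inputs in each component. Group the components into two parts $Y_1,Y_2$ with at most $2w/3$ inputs each. One part, say $Y_1$, contains at most $w/2$ outputs. Then $Y_1\cup X$ contains at least $w/3$ inputs, and $Y_2\cup X$ contains at least $w/3$ outputs. So there are at least $w/3$ disjoint paths from $Y_1\cup X$ to $Y_2\cup X$, and each contains a vertex of $X$. ∎

For our main result we use the following gadget, with inputs $x_1,x_2$ and outputs $y_1,y_2$:
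$$R(x_1,a,b)\wedge R(x_2,c,d)\wedge R(y_1,a,d)\wedge R(y_2,c,b).\tag{3}$$
It is a switch, since one bijection is routed through $a,c$ and the other through $b,d$. We write $q_t$ for the resulting queries.

**Theorem 3.5.** *Every variable occurs at most twice in $q_t$, and the core of $q_t$ is a single atom. Moreover, $\mathrm{ghw}(q_t)\ge2^{t+1}/9$, and the hypergraph of $q_t$ dilutes to the dual of every connected graph with at most $2^t$ vertices.*

*Proof.* The bound on occurrences holds in (3) and is preserved by all operations. Ports occur only in the first position of $R$, so no variable ever occurs in two different positions. Hence $q_t$ maps homomorphically onto any one of its atoms. The bound on ghw follows from Lemma 3.4, as each edge covers three variables.

By Proposition 2.1, it remains to find the complete graph on $w=2^t$ vertices as a minor of the dual. The query contains a chain of $m\ge w^2$ copies of the switch $P=P_{t-1}$, which has width $w$. Fix one system of $w$ disjoint paths through $P$. The dual of $P$ is connected, so it has a shortest path between two atoms that lie on different paths of the system. We call this the *link*. Its inner atoms lie on none of the $w$ paths.

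We route $w$ disjoint tracks along the chain, reserving two consecutive copies of $P$ for each pair of tracks. In the second copy we use the fixed system. In the first copy we move the chosen pair onto the two paths joined by the link. The tracks form disjoint connected sets in the dual, and every pair is joined by its own link. This is the required minor. ∎

## 4 An Approximation Scheme for Degree 2 CQs

We now show that the connectivity established above does not obstruct approximate counting.

**Theorem 4.1.** *The class $\mathcal Q=\{q_t:t\ge1\}$ is a decidable class of full CQs over one ternary relation symbol, in which every variable occurs at most twice. It has the following properties.*

1. *The width is unbounded: $\mathrm{ghw}(q_t)\ge2^{\Omega(\sqrt{\log|q_t|})}$.*
2. *$\#\mathrm{CQ}(\mathcal Q)$ has an FPTAS.*
3. *Exact counting for $\mathcal Q$ is not fixed-parameter tractable unless FPT = #W[1].*

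We first bound the effective rank after one filtering step. We then show that small errors stay small, which allows us to evaluate the recursion in spaces of polynomial dimension.

### 4.1 The Effective Rank of a Filtered Matrix

In this subsection and the next, $Z=\mathbb R^d$, the vector $u$ is all-ones, and $B\neq0$ is a nonnegative psd matrix on $Z\otimes Z$. We take $\rho,v,\Gamma$ from Definition 3.1 and set $P=\operatorname{filter}(B,u)$. We also fix
$$K\ge\max\{d^2,12m\},\qquad\kappa=K^{1/(2m)}.$$

**Lemma 4.2.** *Let $\lambda_1\ge\lambda_2\ge\dots\ge0$ with $\lambda_1>0$. Let $p_i\ge0$ with $p_1\ge1$ and $\sum_ip_i\le K$. Then*
$$\sum_ip_i\lambda_i^{2m+1}\ \ge\ \frac{\lambda_1}{\kappa}\sum_ip_i\lambda_i^{2m}.$$

*Proof.* We may assume $\lambda_1=1$. Let $s=\sum_ip_i$ and $x=s^{-1}\sum_ip_i\lambda_i^{2m}$, so that $x\ge1/K$. Jensen's inequality gives $s^{-1}\sum_ip_i\lambda_i^{2m+1}\ge x^{1+1/(2m)}\ge x/\kappa$. ∎

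The next lemma relates $P$ to a matrix that acts on the first factor alone.

**Lemma 4.3.** *We have $\|\rho\|\ge\|B\|/K$ and $\|v\|\ge\|\rho\|^m>0$. Define*
$$V=I\otimes\frac{v}{\|v\|},\qquad B_v=V^\top BV,\qquad\beta=\operatorname{tr}B_v,\qquad\Gamma_0=\frac{\Gamma}{\|v\|^2},$$
*where $V$ maps $Z$ into $Z\otimes Z$. Then*

1. $\beta\ge\|\rho\|/\kappa\ge\|B\|/K^2$;
2. $\|\Gamma_0\|\ge\|B_v\|_F^2$;
3. $\beta\,\|P\|\ge\operatorname{tr}(\Gamma_0\Gamma^{2m})$.

*Proof.* The first bound follows from $d\|\rho\|\ge\operatorname{tr}\rho=\operatorname{tr}B\ge\|B\|$.

Let $f_1,f_2,\dots$ be an orthonormal eigenbasis of $\rho$ with decreasing eigenvalues $\lambda_i$, where $f_1$ is nonnegative. Put $p_i=\langle u,f_i\rangle^2$. The entries of a nonnegative unit vector sum to at least 1, so $p_1\ge1$. Also $\sum_ip_i=d\le K$. In particular,
$$\|v\|^2=\sum_ip_i\lambda_i^{2m}\ge\|\rho\|^{2m}.$$

By (1), we have $\beta=v^\top\rho v/\|v\|^2$. Statement 1 therefore follows from Lemma 4.2 and $\kappa\le K$.

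Next, $\Gamma_0=\operatorname{tr}_1(BVV^\top B)$. Using (1) again,
$$\|\Gamma_0\|\ge\frac{v^\top\Gamma_0v}{\|v\|^2}=\operatorname{tr}(BVV^\top BVV^\top)=\|B_v\|_F^2.$$

Finally, let $\Phi=I\otimes\Gamma^m$, so that $P=\Phi B\Phi$. Then
$$\operatorname{tr}(\Gamma_0\Gamma^{2m})=\operatorname{tr}(BVV^\top B\Phi^2)=\|\Phi BV\|_F^2\le\|\Phi B^{1/2}\|^2\,\|B^{1/2}V\|_F^2=\|P\|\,\beta.$$
This is Statement 3. ∎

**Theorem 4.4.** *Suppose that $\tilde B\approx_\delta B$ with $\delta\le1/(2K^3)$, and that the range of $\tilde B$ lies in $Y\otimes Z$ for a subspace $Y\subseteq Z$ of dimension $n$. Then*
$$\mathrm{er}(P)\le4K^{1/m}\,n.$$

*Proof.* By (1) and Lemma 4.3(1),
$$\operatorname{tr}P=\operatorname{tr}(\rho\,\Gamma^{2m})\le\kappa\beta\operatorname{tr}\Gamma^{2m}.$$
Apply Lemma 4.2 to the eigenvalues of $\Gamma$, with all weights equal to 1. Together with Lemma 4.3(2) and (3), this gives
$$\beta\|P\|\ge\kappa^{-1}\|\Gamma_0\|\operatorname{tr}\Gamma^{2m}\ge\kappa^{-1}\|B_v\|_F^2\operatorname{tr}\Gamma^{2m}.$$
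The factor $\operatorname{tr}\Gamma^{2m}$ cancels, and we obtain
$$\mathrm{er}(P)\le\kappa^2\beta^2/\|B_v\|_F^2.\tag{4}$$

Let $\Pi$ be the orthogonal projection onto $Y$. The map $(I-\Pi)V^\top$ vanishes on $Y\otimes Z$. Hence
$$\operatorname{tr}\big((I-\Pi)B_v\big)=\operatorname{tr}\big((I-\Pi)V^\top(B-\tilde B)V\big)\le K\delta\|B\|\le\beta/2.$$
By Cauchy–Schwarz, $\beta/2\le\operatorname{tr}(\Pi B_v)\le\sqrt n\,\|B_v\|_F$. Substituting this into (4) proves the theorem. ∎

### 4.2 Stability under Small Errors

By Theorem 4.4, the power $P^m$ is very close to a matrix of small rank. We must rule out that later operations suppress the part we keep, so that the discarded part becomes important. Nonnegativity prevents this. The exponents of $K$ in the next lemma do not depend on $m$, which is what the algorithm needs.

**Lemma 4.5.** *Let $C=P^m$. The matrices $P$ and $\operatorname{mix}(C)$ are nonzero, nonnegative and psd. For $\delta\le K^{-40}$ the following hold.*

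1. *If $\tilde B\approx_\delta B$, then $\operatorname{filter}(\tilde B,u)\approx_{K^{28}\delta}P$.*
2. *If $\tilde P\approx_\delta P$, then $\tilde P^m\approx_{K\delta}C$.*
3. *If $\tilde C\approx_\delta C$, then $\operatorname{mix}(\tilde C)\approx_{K^7\delta}\operatorname{mix}(C)$.*

*Proof.* The matrices are nonnegative and psd by construction. We first bound their norms from below.

Since $\|B_v\|_F^2\ge\beta^2/d$, Lemma 4.3 gives $\|\Gamma_0\|\ge\beta^2/K$. It follows that
$$\|\Gamma\|\ge\frac{\|v\|^2\|B\|^2}{K^5},\qquad\|P\|\ge\frac{\|\Gamma_0\|\,\|\Gamma\|^{2m}}{\beta}\ge\frac{\|B\|\,\|\Gamma\|^{2m}}{K^3}.$$

As $\operatorname{tr}C\ge\|C\|$, some diagonal entry satisfies $C(x,x)\ge\|C\|/K$. The basis vector $e_x\otimes e_x$ is fixed by $S$. By nonnegativity, the corresponding diagonal entry of $\operatorname{mix}(C)$ is at least $C(x,x)^6$. Thus
$$\|\operatorname{mix}(C)\|\ge\|C\|^6/K^6.$$

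Now consider a multilinear map $f$ with $r$ arguments such that $\|f(X_1,\dots,X_r)\|\le a\prod_i\|X_i\|$ for all arguments. Suppose that at a given point its value has norm at least $b^{-1}\prod_i\|X_i\|$. Perturb every argument with relative error at most $\eta\le1/r$. Expanding $f$ shows that the relative error of the value is at most
$$ab\big((1+\eta)^r-1\big)\le2rab\,\eta.$$

The bounds above and Lemma 4.3 justify the following choices.

| Value | Arguments | $r$ | $a$ | $b$ |
|---|---|---|---|---|
| $\rho$ | $B$ | $1$ | $K$ | $K$ |
| $v$ | $m$ copies of $\rho$ | $m$ | $K$ | $1$ |
| $\Gamma$ | $B,v,v,B$ | $4$ | $K$ | $K^5$ |
| $P$ | $B$ and $2m$ copies of $\Gamma$ | $2m+1$ | $1$ | $K^3$ |
| $C$ | $m$ copies of $P$ | $m$ | $1$ | $1$ |
| $\operatorname{mix}(C)$ | 6 copies of $C$ | $6$ | $1$ | $K^6$ |

Since $K\ge12m$, the factor $2rab$ is at most $K^7$ in every row, and at most $K$ in the fifth. The first four rows in succession give Statement 1. Throughout, the argument errors are at most $K^{21}\delta\le1/r$, as required. The last two rows give Statements 2 and 3. ∎

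### 4.3 From Small Effective Rank to an Algorithm

We use Jacobi's eigenvalue method [8] in an exact rational form. The proof is in the appendix.

**Lemma 4.6.** *Given a rational symmetric $n\times n$ matrix $M$ and a rational $\eta\in(0,1)$, both in binary, one can compute in polynomial time a rational orthogonal matrix $T$ such that the diagonal part $\Lambda$ of $T^\top MT$ satisfies $T\Lambda T^\top\approx_\eta M$. The entries of $T$ have a common denominator whose bit length is polynomial in $n$ and $\log(1/\eta)$.*

We also need that filtering and mixing can be computed inside a subspace. Let $U\colon\mathbb R^n\to Z$ satisfy $U^\top U=I$. For a matrix $M$ on $\mathbb R^n\otimes\mathbb R^n$, write
$$M^U=(U\otimes U)\,M\,(U\otimes U)^\top.$$
This map preserves norms, traces and products. Moreover,
$$\operatorname{filter}(M^U,u)=\operatorname{filter}(M,U^\top u)^U,\qquad\operatorname{mix}(M^U)=\operatorname{mix}(M)^{U\otimes U}.\tag{5}$$

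For the first identity, let $\hat\rho,\hat v,\hat\Gamma$ be the intermediate values for $(M,U^\top u)$. Since $\operatorname{tr}_1(M^U)=U(\operatorname{tr}_1M)U^\top$, the intermediate values for $(M^U,u)$ are $U\hat\rho U^\top$, $U\hat v$ and $U\hat\Gamma U^\top$. The second identity holds because exchanging tensor factors commutes with $U^{\otimes4}$.

**Theorem 4.7.** *For every fixed gadget $G$ with two inputs and two outputs, $\#\mathrm{CQ}(\{q_t^G:t\ge1\})$ has an FPTAS.*

*Proof.* We recover $t$ from the number of atoms using (2), and compute $B_0$ by brute force. If $B_0=0$, the answer is 0. Otherwise every $B_j$ is nonzero, nonnegative and psd by Lemma 4.5.

*Parameters.* Let $L=\max\{N,1/\varepsilon\}$, and let $\theta$ be the least integer with $\theta\ge2$ and $\theta^t\ge L$. Then $\theta^t\le2^tL$. Set
$$K=\theta^k,\qquad\delta_j=K^{-40(t+1-j)}\quad(0\le j\le t).$$
Since $k\ge t2^{t+1}$, we have $K\ge L^{2^{t+1}}$. Hence $K\ge1/\varepsilon$, and $K\ge\dim(Z_j\otimes Z_j)$ for all $j\le t$. Since $k\ge32$, we also have $K\ge2^k\ge480k^2\ge12m$. The results of the previous subsections therefore apply at every level with this $K$. The choice of $m$ gives
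$$K^{1/m}\le\theta,\qquad\theta^{-m}=\delta_0.$$

*The algorithm.* We maintain a rational psd matrix $\hat B_j$ on $\mathbb R^{n_j}\otimes\mathbb R^{n_j}$ and a rational vector $\hat u_j\in\mathbb R^{n_j}$. Initially $n_0=N$, $\hat B_0=B_0$ and $\hat u_0=u_0$. For $j=0,\dots,t-1$ we perform the following steps.

1. Compute $\hat P=\operatorname{filter}(\hat B_j,\hat u_j)$.
2. Apply Lemma 4.6 to $\hat P$ with $\eta=\delta_0$, obtaining $T$ and $\Lambda$. The entries of $\Lambda$ are nonnegative because $\hat P$ is psd.
3. Keep the indices $i$ with $\Lambda_{ii}\ge\|\Lambda\|/\theta$. Let $n_{j+1}$ be their number, $W_j$ the matrix of the corresponding columns of $T$, and $\Lambda'$ the corresponding diagonal submatrix. Put $\hat C=W_j(\Lambda')^mW_j^\top$.
4. Set
$$\hat B_{j+1}=(W_j\otimes W_j)^\top\operatorname{mix}(\hat C)\,(W_j\otimes W_j),\qquad\hat u_{j+1}=W_j^\top(\hat u_j\otimes\hat u_j).$$

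The output is $(\hat u_t\otimes\hat u_t)^\top\hat B_t(\hat u_t\otimes\hat u_t)$.

*The invariant.* For the analysis only, define $U_0=I$ and $U_{j+1}=(U_j\otimes U_j)W_j$. These matrices have orthonormal columns, and $\hat u_j=U_j^\top u_j$. We prove by induction that
$$\hat B_j^{U_j}\approx_{\delta_j}B_j\qquad\text{and}\qquad n_j\le(8\theta^2)^jN.\tag{6}$$
This is clear for $j=0$. Assume it for some $j<t$, and write $U=U_j$ and $\delta=\delta_j$. Note that $\delta_0\le\delta\le K^{-80}$.

By (5) and Lemma 4.5(1), we have $\hat P^U\approx_{K^{28}\delta}P_j$. The psd matrix $\bar P=(T\Lambda T^\top)^U$ differs from $\hat P^U$ by at most $\delta_0\|\hat P\|\le2\delta_0\|P_j\|$. Hence
$$\bar P\approx_{K^{29}\delta}P_j.$$
In particular, $\operatorname{tr}\bar P\le(1+K^{30}\delta)\operatorname{tr}P_j$ and $\|\bar P\|\ge(1-K^{29}\delta)\|P_j\|$. It follows that $\mathrm{er}(\Lambda)=\mathrm{er}(\bar P)\le2\,\mathrm{er}(P_j)$.

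Theorem 4.4 applies to $B_j$, with $\tilde B=\hat B_j^U$ and with $Y$ the range of $U$. Therefore
$$n_{j+1}\le\theta\cdot\mathrm{er}(\Lambda)\le8\theta K^{1/m}n_j\le8\theta^2n_j.$$

By Lemma 4.5(2), we have $\bar P^m\approx_{K^{30}\delta}P_j^m$. The truncation in Step 3 satisfies
$$\|\hat C^U-\bar P^m\|\le\theta^{-m}\|\bar P^m\|\le2\delta_0\|P_j^m\|.$$
Thus $\hat C^U\approx_{K^{31}\delta}P_j^m$, and Lemma 4.5(3) gives $\operatorname{mix}(\hat C^U)\approx_{K^{38}\delta}B_{j+1}$.

The product $\operatorname{mix}(\hat C)$ begins and ends with $\hat C\otimes\hat C$. It is therefore unchanged when multiplied on either side by the projection onto the range of $W_j\otimes W_j$. With (5), this gives $\operatorname{mix}(\hat C^U)=\hat B_{j+1}^{U_{j+1}}$. Since $K^{38}\delta\le\delta_{j+1}$, the induction is complete.

*Accuracy.* Let $z=u_t\otimes u_t$. As $B_t$ is nonnegative and psd,
$$|q_t^G(D)|=z^\top B_tz\ge\operatorname{tr}B_t\ge\|B_t\|.$$
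The output equals $z^\top\hat B_t^{U_t}z$. By (6), its error is at most
$$\|z\|^2\,\delta_t\,\|B_t\|\le K^{-39}\,|q_t^G(D)|\le\varepsilon\,|q_t^G(D)|.$$

*Running time.* By (2) and (6),
$$n_j\le8^t\theta^{2t}N\le32^tL^3\le|q_t^G|\,L^3.$$
Each round uses $O(m)$ operations on matrices of dimension at most $n_j^4$. It also makes one call to Lemma 4.6, with $\log(1/\eta)=m\log\theta$.

It remains to bound the size of the numbers. Store each matrix and vector with a common denominator, and let $\ell_j$ bound the bit lengths in $\hat B_j$ and $\hat u_j$. The entries of $\hat B_{j+1}$ and $\hat u_{j+1}$ are sums of products of $O(m^3)$ entries of $\hat B_j$, $\hat u_j$ and $T$. Each sum ranges over $O(m^3)$ indices of polynomial range.

Hence $\ell_{j+1}\le cm^3(\ell_j+p)$, where $c$ is a constant and, by Lemma 4.6, $p$ is polynomial in $|q_t^G|$ and $L$. By (2), the factor $(cm^3)^t$ is polynomial in $|q_t^G|$. All numbers thus have polynomial bit length, and the algorithm runs in polynomial time. ∎

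*Proof of Theorem 4.1.* The class is decidable because $q_t$ is computable from $t$ and its size increases with $t$. The bound on occurrences and Statement 1 follow from Theorem 3.5 and (2). Statement 2 is Theorem 4.7 for the gadget (3). Statement 3 follows from Lemma 3.4 and Proposition 2.2(2). ∎

## 5 On Hypergraphs, Cores and Graph Homomorphisms

Theorems 3.5 and 4.1 show that an approximable class need not exclude the dual of any connected graph as a dilution. Combined with a simple reduction, they also rule out every criterion that looks only at the hypergraphs and the cores, assuming FPT ≠ W[1]. As in [11], degree refers to the hypergraph, so several atoms on the same variable set count as one edge.

**Theorem 5.1.** *There are decidable classes $\{p_t\}$ and $\{p'_t\}$ of full CQs with degree 2 and arity 3 such that $p_t$ and $p'_t$ have the same hypergraph and the same core for every $t$. The first class has an FPTAS. For the second, counting with relative error $1/4$ is W[1]-hard.*

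*Proof.* Obtain $q'_t$ from $q_t$ by giving its $i$-th atom a new relation symbol $R_i$. For a fresh variable $z$, let
$$s_t=R(z,z,z)\wedge\bigwedge_iR_i(z,z,z),\qquad p_t=q_t\wedge s_t,\qquad p'_t=q'_t\wedge s_t.$$
Both queries have core $s_t$. Both have the hypergraph of $q_t$ with the additional edge $\{z\}$.

We have $|p_t(D)|=|q_t(D)|\cdot|s_t(D)|$, and the second factor is computable in polynomial time. So the first class has an FPTAS by Theorem 4.1.

The queries $q'_t$ have no self-joins and are therefore their own cores. By Lemma 3.4 and Proposition 2.2(1), deciding $q'_t(D)\neq\emptyset$ is W[1]-hard. Given $D$ over the symbols $R_i$, form $D'$ by adding a fresh constant $*$, the fact $R(*,*,*)$, and all facts $R_i(*,*,*)$.

Then $s_t$ has exactly one solution over $D'$. Since $q'_t$ is connected, each of its solutions either avoids $*$ or maps every variable to $*$. Hence $|p'_t(D')|=|q'_t(D)|+1$. Relative error $1/4$ distinguishes the value 1 from every value that is at least 2. ∎

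Theorem 4.7 holds for any initial gadget, so the construction also applies to ordinary graphs.

**Theorem 5.2.** *There is a decidable class of connected graphs with maximum degree 3 and unbounded treewidth such that counting homomorphisms from a member of the class to an arbitrary graph has an FPTAS.*

*Proof.* Use a binary relation symbol for adjacency. Let $G$ be a 4-cycle with one pendant vertex at each of its vertices, labelled $x_1,y_1,x_2,y_2$ in cyclic order. The two perfect matchings of the cycle realise the two bijections, so $G$ is a switch.

Only pendant vertices are ever identified, and each at most once. Hence $q_t^G$ describes a simple connected graph of maximum degree 3. Its solutions over a symmetric adjacency relation are exactly its graph homomorphisms. Lemma 3.4 and Theorem 4.7 complete the proof. ∎

Degree 3 is optimal here, because graphs of maximum degree 2 have treewidth at most 2.

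## 6 Conclusion & Outlook

We have shown that the width characterisation of counting in degree 2 does not extend to approximate counting for classes of queries. Self-joins allow a query to have many disjoint paths while, on every database, the transfer matrix along these paths is close to one of small rank. Any degree 2 analogue of the theorem of Bulatov and Živný must therefore assume more than unbounded ghw or the presence of large dilutions. Our queries and the degree of our running time bound are large, and we do not propose the scheme as a practical algorithm.

The width bound we prove exceeds every polylogarithmic function of the query size, but it is not polynomial. We leave open whether an approximable degree 2 class can have $\mathrm{ghw}(q)\ge|q|^c$ for some $c>0$. In particular, we do not know whether the hypergraphs can be the jigsaws themselves.

A full characterisation of the approximable classes also remains open. By Theorem 5.1, it would have to take the self-joins outside the core into account.

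## References

[1] I. Arad, Z. Landau, U. Vazirani, and T. Vidick. Rigorous RG algorithms and area laws for low energy eigenstates in 1D. *Commun. Math. Phys.* 356, 2017.

[2] M. Arenas, L. A. Croquevielle, R. Jayaram, and C. Riveros. When is approximate counting for conjunctive queries tractable? *STOC*, 2021.

[3] V. E. Beneš. *Mathematical Theory of Connecting Networks and Telephone Traffic.* Academic Press, 1965.

[4] A. A. Bulatov and S. Živný. Approximate counting CSP seen from the other side. *ACM Trans. Comput. Theory* 12(2), 2020.

[5] C. Clos. A study of non-blocking switching networks. *Bell System Tech. J.* 32, 1953.

[6] V. Dalmau and P. Jonsson. The complexity of counting homomorphisms seen from the other side. *Theor. Comput. Sci.* 329, 2004.

[7] J. Focke, L. A. Goldberg, M. Roth, and S. Živný. Approximately counting answers to conjunctive queries with disequalities and negations. *PODS*, 2022.

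[8] G. H. Golub and C. F. Van Loan. *Matrix Computations*, 4th edition. Johns Hopkins University Press, 2013.

[9] M. Grohe. The complexity of homomorphism and constraint satisfaction problems seen from the other side. *J. ACM* 54(1), 2007.

[10] J. Jiang, J. Chen, N. Schuch, and D. Hangleiter. Positive bias makes tensor-network contraction tractable. arXiv:2410.05414, 2024.

[11] M. Lanzinger. The complexity of conjunctive queries with degree 2. *PODS*, 2022. arXiv:2111.11532.

[12] M. Lanzinger. FPT iff PTIME for homomorphism problems on sparse-incidence and bounded-independence patterns. arXiv:2609.21840, 2026.

[13] I. L. Markov and Y. Shi. Simulating quantum computation by contracting tensor networks. *SIAM J. Comput.* 38(3), 2008.

[14] V. Patel and G. Regts. Deterministic polynomial-time approximation algorithms for partition functions and graph polynomials. *SIAM J. Comput.* 46(6), 2017.

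[15] S. R. White. Density matrix formulation for quantum renormalization groups. *Phys. Rev. Lett.* 69, 1992.

## A Additional Details for Section 4

*Proof of Lemma 4.6.* We repeatedly conjugate $M$ by plane rotations, which preserve $\|M\|$ and $\|M\|_F$. Let $\omega$ be the Frobenius norm of the current off-diagonal part. We stop once $\omega\le\eta\|M\|_F/n$, which implies $\omega\le\eta\|M\|$. This condition can be tested exactly by comparing squares.

Otherwise, choose an off-diagonal entry $a$ of largest absolute value. Then
$$|a|\ge\omega/n\ge\eta\|M\|/n^2.$$
In the corresponding coordinate plane, consider the rotation with cosine $(1-s^2)/(1+s^2)$ and sine $2s/(1+s^2)$, for $s\in[0,1]$. Let $a(s)$ be the value of the chosen entry after this rotation. The rotation changes $\omega^2$ by exactly $2(a(s)^2-a^2)$.

We have $a(0)=a$ and $a(1)=-a$, and the derivative of $a(s)$ has absolute value at most $4\|M\|$. Bisection therefore finds a dyadic $s$ with $O(\log(n/\eta))$ bits such that $|a(s)|\le|a|/2$. The corresponding rotation is rational, and it multiplies $\omega^2$ by at most $1-1/n^2$.

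The process thus stops after $O(n^2\log(n/\eta))$ rotations. Their product $T$ is orthogonal and has a common denominator with $O(n^2\log^2(n/\eta))$ bits. The same bound holds for all partial products, so the computation takes polynomial time. ∎
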